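# FROM $k$-STEP CERTIFICATES TO SHARP RATES AT THE EDGE OF STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At the Edge of Stability (EoS), gradient descent can make long-term progress although single steps increase the loss. A recent theory measures this progress by a cumulative margin, which it bounds under a condition $(C_m^k)$ on blocks of $k$ steps. Over $N$ steps, the known bound has order $N^{-m/(m+1)}$ for $k\ge3$, and a stronger one is available only for $k=2$. We prove the stronger bound for every $k$. On bounded trajectories, or whenever the Hessian is uniformly continuous, the margin is $\Omega(1/\log N)$ for $m=1$ and $\Omega(N^{-(m-1)/m})$ for $m>1$. At and beyond the classical step-size threshold, we also obtain an $O(t^{-1/m})$ last-iterate bound on the squared gradient, whose leading constant is optimal for every even $k$. In that regime a Polyak–Łojasiewicz inequality relative to the limiting loss follows from the condition. The proof uses one explicit Lyapunov function for all block lengths. Finally, the extra regularity cannot be dropped: for every $k\ge3$, we construct smooth objectives with bounded Hessian whose margin exponent is arbitrarily close to $m/(m+1)$.

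## 1 INTRODUCTION

The descent lemma guarantees that gradient descent (GD) with step size $\eta$ decreases an $L$-smooth objective when $\eta L<2$. Neural networks are often trained outside this range, at the *Edge of Stability* (Cohen et al., 2021), where progress is visible only over several steps. Anonymous (2026) express this progress through a cumulative margin $M^g_{s:T}$. Their Theorem 1 turns margin bounds into convergence rates, and their Theorem 2 supplies such bounds under a $k$-step condition $(C_m^k)$. The bounds are polynomially weaker for $k\ge3$ than for $k=2$, a gap they attribute to their proof. This leads to our question: *what is the true convergence rate under a $k$-step condition?*

The answer depends on the continuity of the Hessian. If the Hessian is uniformly continuous near the trajectory, the gap closes for every $k$ (Theorem 1). This covers all bounded trajectories, and hence all the neural-network constructions of Anonymous (2026). For $m=1$ and $k\ge3$, the number of steps needed to reach gradient norm $\epsilon$ drops from $O(\epsilon^{-4})$ to $O(\epsilon^{-2})$. Table 1 summarizes the comparison.

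Table 1: Guarantees after $N$ steps for $k\ge3$ and $\eta L\ge2$. The last column assumes a regular trajectory (Definition 2). PL stands for Polyak–Łojasiewicz.

| Quantity | Anonymous (2026) | Theorem 1 |
|---|---|---|
| Margin, $m=1$ | $\Omega(N^{-1/2})$ | $\Omega(1/\log N)$ |
| Margin, $m>1$ | $\Omega(N^{-m/(m+1)})$ | $\Omega(N^{-(m-1)/m})$ |
| Squared gradient | $O(N^{-1/(m+1)})$ on average | $O(N^{-1/m})$ at the last iterate |
| Gap to the limiting loss | $O(N^{-1/(m+1)})$ on average, assuming PL | $O(N^{-1/m})$ at the last iterate, without PL |

For $k=2$, the condition makes the gradient norm decrease at each step, and the earlier proof relies on this. For longer blocks we construct a substitute (Proposition 2). It is the loss minus a corrected version of the edge coupling of Litman (2026). This function is comparable to the squared gradient, and it decreases by at least the amount that the condition certifies.

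We then show that these results are sharp. A scalar objective matches the rate and its constant (Proposition 4). Without uniform continuity, GD can follow a slowly rotating $k$-cycle that drifts to infinity, and every margin exponent strictly between $(m-1)/m$ and $m/(m+1)$ occurs (Theorem 5). The earlier exponent is therefore optimal under the earlier hypotheses alone. Appendix A discusses related work.

## 2 FROM CERTIFICATES TO LAST-ITERATE CONVERGENCE

### 2.1 SETTING AND KNOWN MARGIN BOUNDS

Let $f:\mathbb R^d\to\mathbb R$ be $C^2$ with $f_\star:=\inf f>-\infty$, and write
$$x_{t+1}=x_t-\eta g_t,\qquad g_t:=\nabla f(x_t),\qquad f_t:=f(x_t).$$
Fix a start $s$ with $g_s\neq0$. The averaged directional sharpness $\tilde\lambda^t$ satisfies $f_t-f_{t+1}=\eta\|g_t\|^2(1-\eta\tilde\lambda^t/2)$. The cumulative margin is the mean of $1-\eta\tilde\lambda^t/2$ with weights $\|g_t\|^2$, that is,
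$$M^g_{s:T}=\frac{f_s-f_T}{\eta\sum_{t=s}^{T-1}\|g_t\|^2}.\tag{1}$$
Fix an integer $k\ge2$ and real numbers $m\ge1$ and $L,c>0$. Set
$$S_t:=\sum_{i=0}^{k-1}g_{t+i},\qquad B_t:=\sum_{i=0}^{k-1}\|g_{t+i}\|^2,\qquad \mathcal C_t:=\langle g_t,S_t\rangle-\frac{\eta L}{2}\|S_t\|^2.$$

**Definition 1.** *A time $t$ is* certified *if $\|\nabla^2f\|\le L$ on the segment $[x_t,x_{t+k}]$ and $\mathcal C_t\ge cB_t^{m+1}$. The times $s,s+k,s+2k,\dots$ are the* block starts.

At a certified time, Taylor's theorem gives
$$f_t-f_{t+k}\ge\eta\,\mathcal C_t\ge\eta cB_t^{m+1}.\tag{2}$$
Condition $(C_m^k)$ along the trajectory implies that every $t\ge s$ is certified. Under that condition, Theorem 2 of Anonymous (2026) gives $M^g_{s:T}=\Omega((T-s)^{-m/(m+1)})$ when $k$ divides $T-s$. For $k=2$ and $\eta L\ge1$, it gives
$$M^g_{s:T}=\begin{cases}\Omega\big(1/\log(2+T-s)\big),&m=1,\\ \Omega\big((T-s)^{-(m-1)/m}\big),&m>1.\end{cases}\tag{3}$$

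We will need certificates only at block starts, together with the following property.

**Definition 2.** *The trajectory is* regular *if*
$$\omega(r):=\sup_{t\ge s}\ \sup_{\|y-x_t\|\le r}\|\nabla^2f(y)-\nabla^2f(x_t)\|\longrightarrow0\quad\text{as }r\to0.$$

Every bounded trajectory is regular, because $f$ is $C^2$. So is every trajectory of an objective with a uniformly continuous Hessian.

### 2.2 SHARP RATES FOR EVERY BLOCK LENGTH

**Theorem 1.** *Suppose that the trajectory is regular and every block start is certified. Put*
$$K:=\frac1k(4mc)^{-1/m},\qquad \Lambda_m(N):=\sum_{j=1}^Nj^{-1/m}.$$
*Then $f_t$ converges to some $f_\infty<f_s$, and the following hold.*

*(i) For all $k$, $\eta$ and $L$,*
$$\liminf_{T\to\infty}\ \Lambda_m(T-s)\,M^g_{s:T}\ \ge\ \frac{f_s-f_\infty}{\eta K}.$$
*In particular, (3) holds for every $k\ge2$, both at all block starts $T>s$ and at all sufficiently large $T$.*

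*(ii) If $\eta L\ge2$, then $\limsup_{t\to\infty}t^{1/m}\|g_t\|^2\le K$.*

*(iii) If $\eta L\ge2$, every sufficiently late block start satisfies*
$$0\le f_t-f_\infty\le\tfrac32\,\eta\|g_t\|^2,$$
*and $|f_t-f_\infty|=O(t^{-1/m})$ along the whole trajectory.*

*(iv) If $\eta L<2$, or if $\eta L>2$ and $k$ is odd, then $M^g_{s:T}$ has a positive limit. In the second case the iterates converge geometrically.*

Part (iii) is a PL inequality relative to $f_\infty$ with constant $\mu=1/(3\eta)$, whatever the values of $k,m,c,L$ and $d$. Under the full condition $(C_m^k)$ it holds at every late time, since the start can be shifted. The proof is in Appendix C.

**Remark 1 (The case $k=2$).** *The earlier proof for $k=2$ needs no regularity and contains the estimate $\|g_t\|^2\le(1+o(1))(2mct)^{-1/m}$. On regular trajectories with $\eta L\ge2$, part (ii) lowers this by the factor $2^{1+1/m}$, using only every second certificate. Part (iii) is new for $k=2$ as well.*

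**Neural-network examples.** Propositions 3–5 of Anonymous (2026) establish $(C_m^k)$ on compact sets, so Theorem 1 applies to the trajectories in those sets. For the matrix network of their Proposition 5, it gives the last-iterate rate $O(t^{-1/m})$ for both the loss and the squared gradient. In that example, the same order can also be read from a problem-specific energy in their proof.

## 3 ROUTE TO THE SHARP RATES

Inequality (2) bounds the decrease of the loss in terms of the gradient. To obtain a closed recursion, we need a decreasing quantity that is itself bounded by the squared gradient. Define
$$u_t:=g_t+g_{t+1}=\frac{x_t-x_{t+2}}{\eta},\qquad V_t:=\frac12(f_t-f_{t+1})+\frac\eta4\|g_t\|^2-\frac\eta8\|u_t\|^2.\tag{4}$$
If $k$ is odd and $\eta L=2$, we treat two blocks at a time and put $n:=2k$, $\Gamma_t:=\mathcal C_t+\mathcal C_{t+k}$. Otherwise, put $n:=k$, $\Gamma_t:=\mathcal C_t$.

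**Proposition 2.** *Let $\eta L\ge2$. There are $\varepsilon_0\in(0,1]$ and $\kappa>0$, depending only on $k$ and $\eta L$, with the following property. Suppose that $t$ is certified, and also $t+k$ if $n=2k$. Suppose that $\eta\|\nabla^2f(y)-\nabla^2f(x_t)\|\le\varepsilon_0$ on the convex hull of $x_t,\dots,x_{t+n+1}$. Then*
$$\frac\eta8\|g_t\|^2\le V_t\le\frac\eta2\|g_t\|^2,\tag{5}$$
$$V_t-V_{t+n}\ge\frac23\eta\,\Gamma_t+\frac13(f_t-f_{t+n})+\kappa\eta\|u_t\|^2.\tag{6}$$
*If $k$ is odd and $\eta L>2$, then (6) also holds with $\|g_t\|$ in place of $\|u_t\|$.*

*Proof sketch:* Linearizing the gradient directly leaves errors of size $o(\|g_t\|^2)$, which may far exceed a certificate of size $\|g_t\|^{2m+2}$. We therefore work with $u_t$. The increment of $f_t-V_t$ is exactly a quadratic form in $u_t$. For even $k$, the slack in Taylor's bound (2) is also quadratic in $u_t$ to leading order. Comparing the two reduces to a polynomial inequality in the Hessian eigenvalues, with errors of size $o(\|u_t\|^2)$ that can be absorbed. Odd $k$ requires two further arguments. The full proof is in Appendix B.

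The proposition also gives a finite-time bound with no explicit dependence on the dimension. It needs control of the Hessian at only one scale.

**Corollary 3.** *Let $\eta L\ge2$, let every block start be certified, and suppose that $\eta\,\omega(r)\le\varepsilon_0$ for some $r>0$. Put $Q:=(2+\eta L)^{2k+1}$. There is a block start*
$$t_1\le s+\frac{k(f_s-f_\star)}{\eta c}\Big(\frac{2\eta Q^2}{r}\Big)^{2m+2}$$
*such that*
$$\|g_t\|^2\le4Q^2\Big(2mc\Big\lfloor\frac{t-t_1}{2k}\Big\rfloor\Big)^{-1/m}\qquad\text{for all }t\ge t_1+2k.$$

**Remark 2 (Variable block lengths).** *The function $V_t$ does not involve $k$. For $\eta L>2$, Corollary 3 therefore holds with the same proof when consecutive certified blocks have varying lengths in $\{2,\dots,k\}$. One takes the smallest $\varepsilon_0$ over these lengths.*

## 4 EXAMPLES THAT ATTAIN THE BOUNDS

Our first example shows that Theorem 1 has the right order whenever part (iv) does not apply. For even $k$, the constants in parts (i) and (ii) cannot be improved either.

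**Proposition 4.** *Let $c'>c$. Suppose that $k$ is even and $\eta L\ge2$, or that $k$ is odd and $\eta L=2$. Put $k':=k$ in the first case and $k':=k-1$ in the second. There are a bounded $C^2$ function on $\mathbb R$ and a bounded GD trajectory on which every time is certified and*
$$\lim_{t\to\infty}t^{1/m}\|g_t\|^2=\frac1k(4mc')^{-1/m}\Big(\frac{k'}{k}\Big)^{1/m}.$$

The second example shows that regularity cannot be omitted for any $k\ge3$. For even $k$, the failure occurs as soon as $\eta L$ exceeds $2$.

**Theorem 5.** *Let $k\ge3$, $m\ge1$ and $\frac{m-1}{m}<\beta<\frac{m}{m+1}$. Assume that $\eta L>2$ if $k$ is even, and $\eta L\ge1+\sqrt5$ if $k$ is odd. There is a bounded $C^\infty$ function on $\mathbb R^4$, with $\|\nabla^2f\|\le L$ everywhere, that has a GD trajectory satisfying*
$$\mathcal C_t\ge cB_t^{m+1}\quad\text{for some }c>0\text{ and all }t\ge s,\qquad M^g_{s:T}=\Theta\big((T-s)^{-\beta}\big).$$

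*Proof sketch:* In one plane, the iterates visit the vertices of a regular $k$-gon of radius $a_t$. The polygon rotates by the angle $a_t^{2m}$ per step, which produces a certificate of order $a_t^{2m+2}$ however slowly $a_t$ shrinks. The remaining constraint is that these certificates be summable. A drift to infinity separates successive turns, so that a smooth function can interpolate the prescribed values and gradients. For even $k$, an additional alternating coordinate allows any $\eta L>2$. Both results are proved in Appendix D.

## 5 DISCUSSION AND FUTURE WORK

On regular trajectories, long blocks converge at least at the two-step rate. Without regularity, they can be polynomially slower. Several limitations remain. Our rates are conditional on the certificate, and Appendix G.5 of Anonymous (2026) reports that fixed-length descent usually fails in their experiments. Remark 2 relaxes this requirement, but we have not tested it empirically. The limit $f_\infty$ need not be the global minimum, although it is under their PL assumption. We also leave open the smallest $\eta L$ for which Theorem 5 holds when $k$ is odd, and the exact constant for odd $k$ at $\eta L=2$.

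## REFERENCES

Anonymous. From the Edge of Stability to convergence theory. Under review at ICLR 2027, 2026.

D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 2018. arXiv:1706.02235.

L. Chen and J. Bruna. Beyond the edge of stability via two-step gradient updates. *ICML*, 2023.

J. M. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.

E. Gan. A bifurcation theory framework for gradient descent on the edge of stability. arXiv:2606.15551, 2026.

E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Mathematics*, 1980.

B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

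E. Litman. The origin of edge of stability. arXiv:2604.20446, 2026.

L. E. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu, and R. Vidal. Convergence rates for gradient descent on the edge of stability for overparametrised least squares. *NeurIPS*, 2025.

L. E. MacDonald and R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.

C. M. Marcus and R. M. Westervelt. Dynamics of iterated-map neural networks. *Physical Review A*, 1989.

Y. Qian and S. Pan. Convergence of a class of nonmonotone descent methods for KL optimization problems. arXiv:2201.00639, 2022.

J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, 1973.

# Appendix

## A RELATED WORK

**Rates at the critical step size.** MacDonald et al. (2025) and MacDonald & Vidal (2026) prove $\Theta(t^{-1/2})$ convergence of the iterates near flat minima of least-squares problems. The latter use a Lyapunov function in normal-form coordinates. Gan (2026) studies convergence at the threshold through a flip coefficient. These works assume a simple top eigenvalue and a manifold of minimizers, and they derive the damping that we assume. Theorem 1 is complementary: it allows arbitrary spectra and degeneracy orders, and it needs only two derivatives. Scalar objectives like that of Proposition 4 appear in Chen & Bruna (2023), and their decay rate is classical. We use them to calibrate the constant.

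**Two-step energies.** Litman (2026) introduced the edge coupling $\mathcal A_\eta(x,y)=f(x)+f(y)-\|x-y\|^2/(2\eta)$ and related its gradient to the two-step displacement. Our function satisfies
$$f_t-V_t=\tfrac12\mathcal A_\eta(x_t,x_{t+1})+\tfrac\eta8\|u_t\|^2.$$
Energies of consecutive pairs also have a long history in symmetric neural networks (Goles & Olivos, 1980; Marcus & Westervelt, 1989). Our contribution is the comparison (6) with the $k$-step certificate.

**Nonmonotone descent.** Rates for nonmonotone methods are commonly obtained by assuming a Kurdyka–Łojasiewicz inequality; see, for example, Qian & Pan (2022). Here the corresponding inequality is a conclusion.

**Counterexamples by interpolation.** Goujaud et al. (2023) combine cycles on roots of unity with smooth interpolation to study the heavy-ball method. Theorem 5 borrows this idea and adds slow rotation, shrinkage and drift.

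## B PROOF OF PROPOSITION 2

Replacing $f$ by $\eta f$ changes $(\eta,L,c)$ into $(1,\eta L,c\eta^{-2m})$ and preserves all our statements. **In all remaining proofs, $\eta=1$ and $\ell:=\eta L$.**

### B.1 SCALAR INEQUALITIES

For real $\lambda$, put $\rho:=1-\lambda$ and
$$p_j:=\sum_{i=0}^{j-1}\rho^i,\qquad q_j:=\sum_{i=0}^{j-1}\rho^{2i},\qquad X_j:=\frac18(2-\lambda^2)q_j,\qquad h:=\frac{p_k}{1+\rho}.$$
For even $k$, the identity $h=q_{k/2}$ also defines $h$ at $\rho=-1$.

**Lemma 6.**

*(a) If $\lambda\le\frac32$, then $\frac13(2-\lambda)h^2-X_k\ge\frac19$.*

*(b) If $\lambda>\frac32$, then $-X_j\ge\frac1{32}$ for all $j\ge1$.*

*(c) For every real $\rho$, we have $3-\rho^2+2p_k(p_k-1)\ge\frac32$.*

*Proof.* (a) Here $\rho\ge-\frac12$, so $p_{k-2}\ge0$. The identities
$$p_k=1+\rho+\rho^2p_{k-2},\qquad (1+\rho^2)p_k=(1+\rho)(1+\rho^k)+2\rho^2p_{k-2}$$
give $h\ge1$ and $1+\rho^k\le(1+\rho^2)h$. Hence $q_k=(1+\rho^k)h\le(1+\rho^2)h^2$.

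If $\lambda^2\ge2$, then $X_k\le0$ and the expression is at least $\frac16$. Otherwise it is at least
$$\frac{h^2}{24}\Big[8(2-\lambda)-3(2-\lambda^2)(2-2\lambda+\lambda^2)\Big]=\frac{h^2}{24}\Big[3\big(\lambda^2-\lambda-\tfrac23\big)^2+\lambda^2+\tfrac83\Big]\ge\frac19.$$

(b) Use $q_j\ge1$ and $\lambda^2-2>\frac14$.

(c) For $|\rho|\le1$, use $p_k(p_k-1)\ge-\frac14$. For $|\rho|>1$, we have $\rho(1+\rho)>0$. Also,
$$p_k(p_k-1)=\rho p_kp_{k-1},\qquad p_{2j}=(1+\rho)q_j,\qquad p_{2j+1}=1+\rho(1+\rho)q_j\ge1.$$
One of $k,k-1$ is even and positive, and the other is odd. Thus $p_k(p_k-1)\ge\rho(1+\rho)$, and the expression is at least $2+(1+\rho)^2$. □

Since $\ell\ge2$, parts (a) and (b) imply that, wherever $h$ is defined,
$$\tfrac13(\ell-\lambda)h^2-X_k\ge\tfrac1{32}\qquad\text{for }\lambda\le\ell.\tag{7}$$

### B.2 THE LYAPUNOV ESTIMATES

Write $H:=\nabla^2f(x_t)$, $P:=I-H$, $g:=g_t$ and $u:=u_t$. The spectrum of $H$ lies in $[-\ell,\ell]$. Let $\varepsilon\le1$ bound $\|\nabla^2f-H\|$ on the stated convex hull. In this subsection, implicit constants depend only on $k$ and $\ell$. For a function $a$ of $\lambda$, we define $a(H)$ spectrally and write $a[v]:=\langle v,a(H)v\rangle$.

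**Linearization.** For $t\le j<t+n$, let
$$\bar H_j:=\int_0^1\nabla^2f(x_j-\tau u_j)\,d\tau,\qquad \tilde H_j:=2\int_0^1(1-\tau)\nabla^2f(x_j-\tau u_j)\,d\tau.$$
Both matrices are within $\varepsilon$ of $H$. Since $x_{j+2}=x_j-u_j$,
$$u_{j+1}=u_j+g_{j+2}-g_j=(I-\bar H_j)u_j.$$
The gradients satisfy the same kind of recursion, with the Hessian averaged over $[x_j,x_{j+1}]$. Therefore, for $0\le i\le n$,
$$g_{t+i}=P^ig+O(\varepsilon\|g\|),\qquad u_{t+i}=P^iu+O(\varepsilon\|u\|).\tag{8}$$
The error in the second estimate is relative to $\|u\|$, even when $\|u\|$ is much smaller than $\|g\|$.

**Proof of (5).** Taylor's theorem gives $f_t-f_{t+1}=(1-\lambda/2)[g]+O(\varepsilon\|g\|^2)$. With (4) and (8), this yields
$$8V_t=(3-\rho^2)[g]+O(\varepsilon\|g\|^2)=3\|g_t\|^2-\|g_{t+1}\|^2+O(\varepsilon\|g\|^2).\tag{9}$$
The upper bound follows for small $\varepsilon$. Since $t$ is certified and $\ell\ge2$,
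$$0\le\langle g,S_t\rangle-\|S_t\|^2=(p_k-p_k^2)[g]+O(\varepsilon\|g\|^2).$$
Subtract twice this quantity from (9) and apply Lemma 6(c). We obtain $8V_t\ge(\frac32-O(\varepsilon))\|g\|^2$, which gives the lower bound.

**Reduction of (6).** Put
$$E_j:=f_j-V_j=\tfrac12(f_j+f_{j+1})-\tfrac14\|g_j\|^2+\tfrac18\|u_j\|^2.$$
We have the exact identities
$$f_j-f_{j+2}=\langle g_j,u_j\rangle-\tfrac12\langle u_j,\tilde H_ju_j\rangle,\qquad \|g_j\|^2-\|g_{j+1}\|^2=2\langle g_j,u_j\rangle-\|u_j\|^2.$$
The terms $\langle g_j,u_j\rangle$ cancel in $E_j-E_{j+1}$, leaving
$$E_j-E_{j+1}=\tfrac14\|u_j\|^2-\tfrac18\|\bar H_ju_j\|^2+\tfrac14\langle u_j,(\bar H_j-\tilde H_j)u_j\rangle.$$
Summing and using (8),
$$J:=E_t-E_{t+n}=X_n[u]+O(\varepsilon\|u\|^2).\tag{10}$$
Let $D:=f_t-f_{t+n}-\Gamma_t$. Since $V_t-V_{t+n}=f_t-f_{t+n}-J$, inequality (6) is equivalent to
$$\tfrac23D-J\ge\kappa\|u\|^2.\tag{11}$$
When $n=k$, Taylor's theorem gives
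$$D=\tfrac12(\ell-\lambda)[S_t]+O(\varepsilon\|S_t\|^2).\tag{12}$$

**Case 1: $k$ even.** Here $S_t=\sum_{j<k/2}u_{t+2j}=h(H)u+O(\varepsilon\|u\|)$. By (10), (12) and (7),
$$\tfrac23D-J=\big(\tfrac13(\ell-\lambda)h^2-X_k\big)[u]+O(\varepsilon\|u\|^2)\ge\big(\tfrac1{32}-O(\varepsilon)\big)\|u\|^2.$$

**Case 2: $k$ odd and $\ell>2$.** Substitute $S_t=p_k(H)g+O(\varepsilon\|g\|)$ and $u=(I+P)g+O(\varepsilon\|g\|)$. Then
$$\tfrac23D-J=\big(\tfrac13(\ell-\lambda)p_k^2-(1+\rho)^2X_k\big)[g]+O(\varepsilon\|g\|^2).$$
For $\rho\neq-1$ and $\lambda\le\ell$, the polynomial is at least $(1+\rho)^2/32$ by (7). At $\rho=-1$, it equals $(\ell-2)/3>0$. Its minimum over $\lambda\in[-\ell,\ell]$ is therefore positive, so $\frac23D-J\ge\kappa\|g\|^2$ for small $\varepsilon$ and a suitable $\kappa$. Since $\|u\|\le(3+\ell)\|g\|$, decreasing $\kappa$ gives (11) as well.

**Case 3: $k$ odd and $\ell=2$.** Now $n=2k$. Define
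$$\phi(y):=\|y\|^2-f(y),\qquad D_\phi(y,x):=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle.$$
Direct substitution gives $D=D_\phi(x_{t+k},x_t)+D_\phi(x_{t+2k},x_{t+k})$. Put
$$W:=x_t-x_{t+2k},\qquad z:=\nabla\phi(x_t)-\nabla\phi(x_{t+k}).$$
Expanding the definition of $D_\phi$ gives
$$D=D_\phi(x_{t+2k},x_t)-\langle z,W\rangle+\langle z,S_t\rangle.\tag{13}$$
Both $W$ and $z$ are sums of the vectors $u_j$:
$$W=\sum_{j<k}u_{t+2j}=q_k(H)u+O(\varepsilon\|u\|),$$
$$z=2S_t-g_t+g_{t+k}=\sum_{i<k}u_{t+i}=p_k(H)u+O(\varepsilon\|u\|).$$
The first term of (13) equals $\frac12(1+\rho)[W]+O(\varepsilon\|u\|^2)$.

For the last term, write $z=AS_t$, where $A$ is the average of $2I-\nabla^2f$ over $[x_t,x_{t+k}]$. Certification gives $A\succeq0$, and $\|A-(I+P)\|\le\varepsilon$. For any $y$, the inequality $\langle S_t-y,A(S_t-y)\rangle\ge0$ yields
$$\langle z,S_t\rangle\ge2\langle z,y\rangle-\langle y,Ay\rangle.$$
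Take $y=\xi(H)u$, where $\xi:=h$ for $\lambda\le\frac32$ and $\xi:=q_k/2$ for $\lambda>\frac32$. This function is bounded on $[-2,2]$. Hence $D\ge\psi[u]-O(\varepsilon\|u\|^2)$, with
$$\psi:=\tfrac12(1+\rho)q_k^2-p_kq_k+2p_k\xi-(1+\rho)\xi^2.$$

For $\lambda\le\frac32$, substituting $p_k=(1+\rho)h$ and $q_k=(1+\rho^k)h$ gives $\psi=\frac12(2-\lambda)(1+\rho^{2k})h^2$. Also $X_{2k}=(1+\rho^{2k})X_k$. Lemma 6(a) then gives $\frac23\psi-X_{2k}\ge\frac19$.

For $\frac32<\lambda\le2$, we have $\psi=\frac14(1+\rho)q_k^2\ge0$, and Lemma 6(b) gives $\frac23\psi-X_{2k}\ge\frac1{32}$.

Together with (10), this proves (11) for small $\varepsilon$ and completes the proof. □

## C PROOFS OF THEOREM 1 AND COROLLARY 3

We use two consequences of (6) and $f_t-f_{t+n}\ge\Gamma_t\ge0$:
$$V_t-V_{t+n}\ge\Gamma_t+\kappa\|u_t\|^2,\qquad f_t-f_{t+n}\le3(V_t-V_{t+n}).\tag{14}$$
We also use the following consequence of the convexity of $v\mapsto v^{-m}$, valid for $b,v>0$:
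$$0<v'\le v-bv^{m+1}\quad\Longrightarrow\quad(v')^{-m}\ge v^{-m}+mb.\tag{15}$$

*Proof of Theorem 1.* If some gradient vanishes, the trajectory is constant from then on, and the claims follow from (1) and (2). Assume that none does.

**Preliminaries.** Summing (2) over block starts shows that $\sum B_t^{m+1}<\infty$ over these times. Thus $g_t\to0$, and for each fixed $j$ the diameter of $\{x_t,\dots,x_{t+j}\}$ tends to zero. By regularity, the variation of the Hessian on their convex hull tends to zero too.

In particular, $\|\nabla^2f\|\le\ell+o(1)$ on $[x_t,x_{t+1}]$, so $|f_t-f_{t+1}|=O(\|g_t\|^2)$. The loss decreases along block starts, so the whole sequence converges to some $f_\infty\le f_{s+k}<f_s$.

If $\ell<2$, then $f_t-f_{t+1}\ge(1-\ell/2-o(1))\|g_t\|^2$. Hence $\sum_t\|g_t\|^2<\infty$ and (1) has a positive limit. This proves (i) and (iv) in that case, since $\Lambda_m(N)\to\infty$.

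From now on, $\ell\ge2$. Proposition 2 applies at all late block starts. At these times, (8) and (9) hold with $\varepsilon=o(1)$, and the argument for (8) works for any fixed $i$.

**The recursion for $V_t$.** Fix $\tau\in(0,1)$. We claim that every late block start satisfies
$$V_t-V_{t+n}\ge(1-\tau)\frac nk\,c\,(4kV_t)^{m+1}.\tag{16}$$
Let $\delta>0$ be small, and suppose first that $\|u_t\|\le\delta\|g_t\|$. By (8) and $g_{j+1}=-g_j+u_j$, we have $\|g_{t+i}\|=(1+O(\delta))\|g_t\|$ for $0\le i\le n$. Then (9) gives $4V_t=(1+O(\delta)+o(1))\|g_t\|^2$.

Each of the $n/k$ blocks in $\Gamma_t$ therefore contributes at least $c\big((1-O(\delta)-o(1))4kV_t\big)^{m+1}$. For a sufficiently small fixed $\delta$, (14) gives (16).

If instead $\|u_t\|>\delta\|g_t\|$, then (14) and (5) give $V_t-V_{t+n}\ge2\kappa\delta^2V_t$. This implies (16) at late times, because $V_t\to0$.

By (15) and (16), $V_t^{-m}$ grows by at least $(1-\tau)4mc(4k)^m\,n$ every $n$ steps. Letting $\tau\to0$, we obtain
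$$\limsup\ t^{1/m}\,4V_t\le K\qquad\text{along block starts.}\tag{17}$$

**Proof of (ii).** For a late block start $t$ and any $j\ge1$, (5) and (14) give
$$\|g_{t+jn}\|^2\le8V_{t+jn}\le8V_t\le4\|g_t\|^2.$$
Fix $j$ and write $P_t:=I-\nabla^2f(x_t)$. By (8), $\|P_t^{jn}g_t\|\le(2+o(1))\|g_t\|$. Since $P_t$ is symmetric, Jensen's inequality in an eigenbasis gives
$$\frac{\|P_t^ig_t\|}{\|g_t\|}\le\Big(\frac{\|P_t^{jn}g_t\|}{\|g_t\|}\Big)^{i/(jn)},\qquad0\le i\le k.$$
Use (8) again, and let first $t\to\infty$ and then $j\to\infty$. This shows that $\|g_{t+i}\|\le(1+o(1))\|g_t\|$ for $0\le i\le k$. By (9), $4V_t\ge(1-o(1))\|g_t\|^2$. Thus $\|g_{t+i}\|^2\le(1+o(1))4V_t$ throughout the block, and (17) proves (ii).

**Proof of (i).** By (ii), $\sum_{t=s}^{T-1}\|g_t\|^2\le(K+o(1))\Lambda_m(T-s)$. Substituting into (1) gives the limit inequality. The margin is positive at every block start $T>s$ by (2), so the finitely many early ones only affect the constant in (3).

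**Proof of (iii).** Sum the second inequality of (14) over $t,t+n,t+2n,\dots$ and use (5):
$$0\le f_t-f_\infty\le3V_t\le\tfrac32\|g_t\|^2.$$
The rate at all times follows from (ii) and $|f_t-f_{t+1}|=O(\|g_t\|^2)$.

**Proof of (iv).** For odd $k$ and $\ell>2$, Proposition 2 gives $V_{t+k}\le V_t-\kappa\|g_t\|^2\le(1-2\kappa)V_t$ at late block starts. By (5) and (8), the gradients decay geometrically. Hence the iterates converge geometrically, and (1) has a positive limit. □

*Proof of Corollary 3.* Let $t$ be a block start with $\|g_t\|\le r/Q$. On the ball of radius $r$ around $x_t$, the Hessian has norm at most $\ell+1$. Induction on $i\le2k+1$ gives
$$\|x_{t+i}-x_t\|\le(2+\ell)^i\|g_t\|\le r,\qquad\|g_{t+i}\|\le(2+\ell)^i\|g_t\|\le Q\|g_t\|.\tag{18}$$
Thus Proposition 2 applies at $t$.

Let $t_1$ be the first block start with $\|g_{t_1}\|\le r/(2Q^2)$. By (2), each earlier block lowers the loss by at least $c(r/(2Q^2))^{2m+2}$. This gives the stated bound on $t_1$.

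We show by induction that every $t=t_1+jn$ satisfies $\|g_t\|\le r/Q^2$ and $V_t\le V_{t_1}$. If this holds at $t$, then (18) gives $\|g_{t+n}\|\le r/Q$. Proposition 2 therefore applies at both $t$ and $t+n$, and
$$\|g_{t+n}\|^2\le8V_{t+n}\le8V_{t_1}\le4\|g_{t_1}\|^2\le r^2/Q^4.$$
This closes the induction.

At these times, (14) and (5) give $V_{t+n}\le V_t-c(2V_t)^{m+1}$. By (15), $V_{t_1+jn}\le\frac12(2mcj)^{-1/m}$, which also holds trivially if $V$ reaches zero. Now use (5), (18) and $n\le2k$. □

## D PROOFS FOR SECTION 4

### D.1 PROOF OF PROPOSITION 4

Put $\alpha:=c'(4k)^{m+1}/(2k')$. Let $f(x)=x^2-\alpha|x|^{2m+2}/(2m+2)$ near zero, multiplied by a smooth cutoff away from zero. On a small interval, $0\le f''\le2$ and
$$x_{t+1}=-x_t(1-\alpha|x_t|^{2m}).$$
For small $x_s\neq0$, the iterates tend to zero and $|x_{t+1}|^{-2m}-|x_t|^{-2m}\to2m\alpha$. Hence $t^{1/m}g_t^2\to4(2m\alpha)^{-1/m}$, which is the stated limit.

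It remains to check the certificate. We have $B_t\sim4kx_t^2$ and
$$g_t=2x_t-\alpha x_t|x_t|^{2m},\qquad S_t=x_t-(-1)^kx_t\big(1-(k+o(1))\alpha|x_t|^{2m}\big).$$
For even $k$, this gives $\mathcal C_t\sim2k\alpha|x_t|^{2m+2}$. For odd $k$ and $\ell=2$, it gives $\mathcal C_t=S_t(g_t-S_t)\sim2(k-1)\alpha|x_t|^{2m+2}$. In both cases $\mathcal C_t/B_t^{m+1}\to c'>c$. Discarding finitely many iterates finishes the proof. □

### D.2 PROOF OF THEOREM 5

We use the following extension theorem (Wells, 1973; Azagra et al., 2018, Theorem 3.4). Let values $F(x)$ and vectors $G(x)$ be prescribed on an arbitrary subset of $\mathbb R^d$, and let $\ell'>0$. Suppose that all pairs of points in the subset satisfy
$$\Big|F(y)-F(x)-\tfrac12\langle G(x)+G(y),y-x\rangle\Big|\le\frac{\ell'}4\|y-x\|^2-\frac1{4\ell'}\|G(y)-G(x)\|^2.\tag{19}$$
Then $F$ extends to a $C^1$ function on $\mathbb R^d$ whose gradient is $\ell'$-Lipschitz and agrees with $G$ on the subset.

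**An exact cycle.** For even $k$, put $\theta:=2\pi/k$ and choose $\ell'\in(2,\ell)$. For odd $k$, put $\theta:=\pi-\pi/k$ and choose $\ell'\in(2,\ell)$ with $\ell'-4/\ell'>2\cos(\pi/k)$. This is possible because $\ell-4/\ell\ge2$. In both cases $\sin\theta>0$ and $k\theta\in2\pi\mathbb Z$.

In $\mathbb R\times\mathbb C$, define the $k$-periodic sequences
$$y_j:=\big(R(-1)^j,e^{\mathrm ij\theta}\big),\qquad v_j:=y_j-y_{j+1},$$
where $R=0$ for odd $k$, and $R$ is chosen below for even $k$. For $1\le j<k$, direct computation gives
$$I_j:=\tfrac12|\langle v_0+v_j,y_j-y_0\rangle|=\sin\theta\,|\sin j\theta|=2\sin\theta\,\Big|\cot\frac{j\theta}2\Big|\sin^2\frac{j\theta}2,$$
$$U_j:=\frac{\ell'}4\|y_j-y_0\|^2-\frac{\|v_j-v_0\|^2}{4\ell'}=\mathbf 1_{\{j\text{ odd}\}}R^2\Big(\ell'-\frac4{\ell'}\Big)+\Big(\ell'-\frac{2-2\cos\theta}{\ell'}\Big)\sin^2\frac{j\theta}2.$$
We claim that $I_j<U_j$ for all these $j$.

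- If $k$ is even and $j$ is odd, this holds once $R$ is large.
- If $k$ and $j$ are even, then $|\cot(j\theta/2)|\le\cot\theta$. The claim follows from $2\cos\theta\le1+\cos\theta<\ell'-(2-2\cos\theta)/\ell'$.
- If $k$ is odd, then $j\theta/2$ is a multiple of $\pi/k$ but not of $\pi$. Thus $2\sin\theta\,|\cot(j\theta/2)|\le2\cos(\pi/k)<\ell'-4/\ell'$, which suffices.

**The trajectory.** Put $\gamma:=(1-\beta)/2$, so that $\frac1{2m+2}<\gamma<\frac1{2m}$. Choose $\sigma$ with
$$(m+1)\gamma<\sigma<\min\{(2m+1)\gamma,\ \gamma+\tfrac12\},$$
and set $a_t:=t^{-\gamma}$, $\delta_t:=a_t^{2m}$ and $b_t:=t^{-\sigma}$. These choices give
$$\frac1t=o(\delta_t),\qquad a_t\delta_t=o(b_t),\qquad\frac{a_t^2}t=o(b_t^2),\qquad b_t^2=o(a_t^2\delta_t),\tag{20}$$
together with $\sum a_t^2\delta_t<\infty$ and $\sum b_t=\infty$. Let $\varphi_{t+1}=\varphi_t+\theta+\delta_t$ and $z_{t+1}=z_t+b_t$, with $\varphi_1=z_1=0$. In $\mathbb R\times\mathbb C\times\mathbb R$, prescribe
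$$x_t:=\big(R(-1)^ta_t,\ a_te^{\mathrm i\varphi_t},\ z_t\big),\qquad g_t:=x_t-x_{t+1},\qquad f_t:=\sum_{j\ge t}\big(a_j^2\delta_j\sin\theta+b_j^2\big).$$
Let $\mathsf T_t$ be the isometry $(\zeta,w)\mapsto((-1)^t\zeta,e^{\mathrm i\varphi_t}w)$. For $0\le j\le k$,
$$x_{t+j}=\big(a_t\mathsf T_ty_j+O(a_t\delta_t),\ z_{t+j}\big),\qquad g_{t+j}=\big(a_t\mathsf T_tv_j+O(a_t\delta_t),\ -b_{t+j}\big).\tag{21}$$

The three components of $S_t=x_t-x_{t+k}$ are
$$O(a_t/t),\qquad a_te^{\mathrm i\varphi_t}\big(-\mathrm ik\delta_t+O(\delta_t^2+1/t)\big),\qquad-kb_t(1+O(1/t)).$$
By (20) and (21), $\|S_t\|=O(b_t)$ and
$$\langle g_t,S_t\rangle=k\big(a_t^2\delta_t\sin\theta+b_t^2\big)+o(b_t^2)=f_t-f_{t+k}+o(b_t^2).\tag{22}$$
Consequently,
$$\mathcal C_t\sim k\sin\theta\,a_t^{2m+2},\qquad\|g_t\|^2\sim\|v_0\|^2a_t^2.\tag{23}$$

**Interpolation within one residue class.** Let $e$ be the last coordinate vector and $Z_t:=z_{t+k}-z_t\sim kb_t$. By (20)–(22),
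$$x_{t+k}-x_t=Z_te+o(Z_t),\qquad g_{t+k}-g_t=o(Z_t),\qquad f_{t+k}-f_t=\langle g_t,x_{t+k}-x_t\rangle+o(Z_t^2).$$
Take $t'\ge t$ with $t'\equiv t\pmod k$, and put $Z:=z_{t'}-z_t$. Sum these estimates over the intervening blocks. Uniformly in $t'$ as $t\to\infty$,
$$x_{t'}-x_t=Ze+o(Z),\qquad g_{t'}-g_t=o(Z),\qquad f_{t'}-f_t=\langle g_t,x_{t'}-x_t\rangle+o(Z^2).\tag{24}$$
For the last estimate, we used the second one to replace each intermediate gradient by $g_t$, and the first to bound the total displacement length by $O(Z)$.

For this pair, the left side of (19) is $o(Z^2)$ and the right side is $(\ell'/4+o(1))Z^2$. So (19) holds for large $t$.

**Interpolation between residue classes.** Take $t'>t$ with $t'-t\equiv j\pmod k$, where $1\le j<k$. Put $a:=a_t$ and $Z:=z_{t'}-z_{t+j}\ge0$. Apply (21) from $t$ to $t+j$, and (24) from $t+j$ to $t'$. Since $b_t=o(a)$,
$$x_{t'}-x_t=\big(a\mathsf T_t(y_j-y_0),Z\big)+o(a+Z),$$
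$$g_t=(a\mathsf T_tv_0,0)+o(a),\qquad g_{t'}=(a\mathsf T_tv_j,0)+o(a+Z).$$
Moreover, $f_{t+j}-f_t=o(a^2)$ and $\langle g_{t+j},e\rangle=o(a)$. Hence (24) gives $f_{t'}-f_t=o(a^2+Z^2)$.

The two sides of (19) are therefore
$$a^2I_j+o(a^2+Z^2)\qquad\text{and}\qquad a^2U_j+\tfrac{\ell'}4Z^2+o(a^2+Z^2).$$
Since $I_j<U_j$, inequality (19) holds for large $t$, uniformly in $t'$.

**A bounded extension.** Also prescribe value and gradient zero on $\mathcal E:=\{(w,z)\in\mathbb R^3\times\mathbb R:\|w\|\ge1\}$. For large $t$, the point $x_t$ is at distance at least $\frac12$ from $\mathcal E$, while $f_t\to0$ and $g_t\to0$. Thus (19) also holds between $x_t$ and every point of $\mathcal E$.

Fix $s$ so large that all the preceding inequalities hold and $\mathcal C_t>0$ for $t\ge s$. The extension theorem gives a function $F$ with $\ell'$-Lipschitz gradient such that $F(x_t)=f_t$ and $\nabla F(x_t)=g_t$ for $t\ge s$. Every point lies within distance $1$ of $\mathcal E$, so $F$ and $\nabla F$ are bounded.

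**Smoothing.** Put $\tau:=(\ell-\ell')/2$. Let $(\chi_i)_{i\ge1}$ be a locally finite smooth partition of unity with compact supports. Each support contains finitely many $x_t$, since $z_t\to\infty$.

Mollifications of $F$ have Hessian norm at most $\ell'$ and converge to $F$ in $C^1$. At finitely many points, their values and gradients can be corrected by adding affine functions multiplied by fixed, disjointly supported bumps. These corrections tend to zero in $C^2$. We thus obtain smooth functions $F_i$, arbitrarily $C^1$-close to $F$, with $\|\nabla^2F_i\|\le\ell'+\tau$. Each $F_i$ has the prescribed value and gradient at every $x_t$ in the support of $\chi_i$.

Set $f:=\sum_i\chi_iF_i$ and $\Delta_i:=F_i-F$. Then $f(x_t)=f_t$ and $\nabla f(x_t)=g_t$. Since $\sum_i\chi_i=1$,
$$\nabla^2f=\sum_i\chi_i\nabla^2F_i+\sum_i\big(\nabla\chi_i\nabla\Delta_i^\top+\nabla\Delta_i\nabla\chi_i^\top+\Delta_i\nabla^2\chi_i\big).$$
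Choose $F_i$ so that $|\Delta_i|\le1$ and the $i$-th term of the second sum has norm at most $2^{-i}\tau$. Then $f$ is bounded and $C^\infty$, with $\|\nabla^2f\|\le\ell$.

**Conclusion.** By construction, $(x_t)_{t\ge s}$ is a GD trajectory of $f$. By (23), the positive ratios $\mathcal C_t/B_t^{m+1}$ have a positive limit, so they are bounded below by some $c>0$. Finally, $f_s-f_T=\Theta(1)$ and $\sum_{t=s}^{T-1}\|g_t\|^2=\Theta((T-s)^{1-2\gamma})$. Since $1-2\gamma=\beta$, identity (1) gives $M^g_{s:T}=\Theta((T-s)^{-\beta})$. □
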